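# LIMITS OF DATA SPECTROSCOPY: ARBITRARY TAILS AND SIGN PATTERNS OF KERNEL EIGENFUNCTIONS

Claude

*Autonomous unpublished manuscript*

When a distribution has well-separated components, a top eigenfunction of its kernel operator typically lives on one component and is small on the others. This paper asks what can be said about it where it is small. For the Gaussian kernel in dimension $d\ge2$, we show that a perturbation of vanishing mass can make any finite number of nonleading eigenfunctions approximate arbitrary continuous functions on a component they miss, up to a common factor. Among the kernels $\exp(-\|x-y\|^\alpha)$, this happens exactly when $d\ge2$ and $\alpha>1$. For $\alpha\le1$, which includes the exponential kernel, we prove instead a perturbation bound on the scale of the tails. We also show that an arbitrarily small mass, placed arbitrarily far from the data, can give the normalized cut eigenfunction any shape on the data. Finally, the second eigenfunction of a planar Gaussian operator can have any number of nodal domains of nearly equal mass.

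**1. Introduction.** Many clustering methods read groups from the signs or the relative sizes of the entries of a few eigenvectors. Shi and Malik [13] split the data by thresholding the second eigenvector of a normalized kernel matrix. Scott and Longuet-Higgins [12] and Ng, Jordan and Weiss [10] rescale each row of an eigenvector matrix to unit length. A sign test or a row normalization gives a small entry as much influence as a large one.

Shi, Belkin and Yu [14] studied the kernel matrix through the convolution operator

$$\mathcal K_Pf(x)=\int K(x,y)f(y)\,dP(y).\tag{1.1}$$

They proved that its eigenfunctions decay away from the mass of $P$, and that only the top one has no sign change. For a separated mixture, they showed that the top eigenfunctions are close in $L^2_P$ to those of single components. Some components may therefore be missed by all of the first several eigenfunctions. Their data spectroscopic (DaSpec) algorithm searches deeper in the spectrum, and ignores sign changes below a threshold. Later work describes the normalized embedding of a mixture (Schiebinger, Wainwright and Yu [11]) and gives entrywise perturbation bounds (Lin et al. [9]). These bounds do not determine the signs of entries smaller than the error.

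There are reasons to expect that more is true. An eigenfunction is tiny on a missed component, but it satisfies the eigenvalue equation there, and so it might still reflect the shape of that component. On the line, total positivity of the Gaussian kernel forces the eigenfunction of index $j$ to change sign exactly $j$ times (Karlin [7]). For the Laplacian, which is the small-bandwidth limit, Courant's theorem allows the second eigenfunction only two nodal domains in any dimension.

In this paper we show that the results of [14] admit no such improvement for the Gaussian kernel in dimension two or more. It is known that outliers or adversarial edits can take over the top of a spectrum (see Yan and Sarkar [17] and Chierichetti et al. [2]). We show that they can also dictate the shape of the eigenfunctions on data that they do not touch. We then identify the kernels for which an improvement is possible. The boundary between the two cases is the exponential kernel.

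The closest results that we know concern fractional Laplacians. Andrews and Chen [1] found a one-dimensional fractional Schrödinger operator whose second eigenfunction changes sign twice. The preprint [18] constructs planar domains on which the second eigenfunction has arbitrarily many nodal domains. Dipierro, Savin and Valdinoci [4] showed that fractional harmonic functions locally approximate every function. Those operators have polynomial tails. Our mechanism is different: it requires tails lighter than exponential, and it is absent on the line. A change of behavior at exponential tails was found for decay rates of nonlocal Schrödinger eigenfunctions by Kaleta and Lőrinczi [6]. Our Lemma 2 follows the duality argument for Runge approximation used by Ghosh, Salo and Uhlmann [5]. The proof of Theorem 2 conjugates by a weight, as in Combes and Thomas [3].

Section 2 fixes the notation. Section 3 proves that the tails are arbitrary, and that the conditions on the dimension and the kernel are sharp. Section 4 treats the normalized cut and nodal domains, and Section 5 discusses the scope of the results. Examples are in Appendix A and the longer proofs are in Appendix B.

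## 2. Notation and mathematical preliminaries.

2.1. *Convolution operators.* Throughout,

$$K(x,y)=\exp(-\|x-y\|^\alpha),\qquad 0<\alpha\le2 .$$

These kernels are positive definite. The Gaussian kernel is $\alpha=2$ and the exponential kernel is $\alpha=1$. A bandwidth can be absorbed by rescaling space.

All measures are finite and compactly supported, and are positive unless called signed. We write $|\sigma|$ for the total variation norm, $K*\sigma=\int K(\cdot,y)\,d\sigma(y)$, and $\|f\|_D=\sup_D|f|$. The first two coordinate vectors are $\mathbf e_1,\mathbf e_2$, and $\bar x=x\cdot\mathbf e_1$. We do not always normalize a measure to mass one, since this changes its eigenvalues and eigenfunctions only by constant factors.

The eigenvalues $\lambda_0(P)>\lambda_1(P)\ge\cdots\ge0$ of $\mathcal K_P$ sum to $|P|$. An eigenfunction with $\lambda>0$ has unit norm in $L^2_P$ and is defined on all of $\mathbb R^d$ by $\phi=\lambda^{-1}\mathcal K_P\phi$. The top eigenfunction is positive [14, Theorem 2].

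We use two elementary facts. First, $\mathcal K_\nu$ has norm at most $|\nu|$ on bounded continuous functions. Second, if $D\supset\operatorname{supp}Q$ is compact, then $\mathcal K_Q$ is compact on $C(D)$. Hence $I-\lambda^{-1}\mathcal K_Q$ is invertible on $C(D)$ unless $\lambda$ is an eigenvalue of $\mathcal K_Q$.

2.2. *The normalized operator.* For a measure $m$, let $\mathcal L_mu=(K*m)u-\mathcal K_mu$. The population version of the normalized cut is the eigenproblem

$$\mathcal L_mu=\gamma\,(K*m)\,u .\tag{2.1}$$

Its eigenvalues $0=\gamma_0<\gamma_1\le\cdots$ obey the min–max principle for

$$\frac{\mathcal E_m(u)}{\int u^2(K*m)\,dm},\qquad \mathcal E_m(u)=\frac12\iint K(x,y)[u(x)-u(y)]^2\,dm(x)\,dm(y).$$

For $\gamma<1$, equation (2.1) defines $u$ everywhere.

Let $E\supset\operatorname{supp}m$ be compact. On $C(E)$, the operator $\mathcal L_m$ is an invertible multiplication minus a compact operator, and its null space is the constants. Its range is therefore $\{h:\int h\,dm=0\}$.

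2.3. *Separated mixtures.* Let $H$ and $Q$ be measures with $|H|+|Q|=1$ and $\operatorname{supp}H\subset\{\bar x\ge0\}$. Let $D\supset\operatorname{supp}Q$ be compact. Write $H_T$ for the translate of $H$ by $T\mathbf e_1$, and set

$$P_T=H_T+Q .$$

Denote the eigenpairs of $\mathcal K_H$ by $(\mu_j,\psi_j)$, $j\ge0$. We fix $k\ge1$ and assume:

(A) The eigenvalues $\mu_1,\dots,\mu_k$ are positive and simple, and none is an eigenvalue of $\mathcal K_Q$.

The following is a form of the mixture property of [14].

LEMMA 1. *Assume* (A). *Let $|\nu_T|\to0$, where $\nu_T$ and $P_T$ have disjoint supports. For $1\le j\le k$ and large $T$, the operator $\mathcal K_{P_T+\nu_T}$ has a simple eigenvalue $\lambda_j^T\to\mu_j$. With a suitable sign, its eigenfunction satisfies $\phi_j^T(T\mathbf e_1+\cdot)\to\psi_j$ in $L^2_H$. If $\mu_k>\lambda_0(Q)$, then $\lambda^T_j=\lambda_j(P_T+\nu_T)$.*

PROOF. On $L^2_{H_T}\oplus L^2_Q\oplus L^2_{\nu_T}$, the operator differs from $\mathcal K_{H_T}\oplus\mathcal K_Q\oplus0$ by blocks whose Hilbert–Schmidt norms tend to zero. Each $\mu_j$ is a simple eigenvalue of the latter operator, with a gap independent of $T$. The Weyl and Davis–Kahan inequalities give the result. □

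## 3. Eigenfunctions on a component they miss.

3.1. *Arbitrary tails.* We need the sign changes of the $\psi_j$ to be visible from the direction of $Q$:

(V) For some $b>0$, every nonzero linear combination of $\psi_1,\dots,\psi_k$ takes both signs on the hyperplane $\{\bar x=-b\}$.

Condition (V) holds for every $H$ supported in $\{\bar x=0\}$, and it survives small perturbations of $H$ (Appendix A). No condition is placed on the shape of $Q$.

THEOREM 1 (Arbitrary tails). *Let $d\ge2$ and $1<\alpha\le2$, and assume* (A) *and* (V). *Let $f_1,\dots,f_k\in C(D)$ and $\delta,\Delta>0$. There is $c>0$ such that, for all large $T$, there are a number $\kappa_T>0$ and a measure $\nu_T$ with the following properties:*

1. *$\nu_T$ has a fixed number of atoms, all at distance more than $\Delta$ from $D$;*
2. *$|\nu_T|\le\exp(-cT^{\alpha-1})$;*
3. *the eigenfunctions of $\mathcal K_{P_T+\nu_T}$ given by Lemma 1 satisfy*
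$$\|\kappa_T^{-1}\phi_j^T-f_j\|_D<\delta,\qquad j=1,\dots,k.$$

In the limit, the perturbation changes neither the eigenvalues nor the overlap of the components, nor the eigenfunctions in $L^2$. Yet the targets $f_j$ need not have any relation to $Q$. Since $\kappa_T$ does not depend on $j$, the direction of the vector $(\phi_1^T,\dots,\phi_k^T)$ on $D$ is arbitrary too. Normalizing this vector cannot recover the missed component.

COROLLARY 1 (Remote contamination). *Let $d\ge2$ and $1<\alpha\le2$. Let $Q$ be supported in a compact set $D$, let $f_1,\dots,f_k\in C(D)$, and let $\delta,\Delta>0$. If $M>(k+1)\lambda_0(Q)$, there is a finitely supported $\nu$ with $|\nu|<M$, at distance more than $\Delta$ from $D$, with the following property. Up to a common factor, the eigenfunctions $\phi_1,\dots,\phi_k$ of $\mathcal K_{Q+\nu}$ are within $\delta$ of $f_1,\dots,f_k$ on $D$.*

PROOF. Let $H$ consist of $k+1$ atoms in $\{\bar x=0\}$, with distinct masses that exceed $\lambda_0(Q)$ and sum to less than $M$. If the atoms are far apart, the eigenvalues of $\mathcal K_H$ are close to the masses. Normalize the total mass and apply Theorem 1. □

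A remote component needs mass more than $(k+1)\lambda_0(Q)$ merely to have $k+1$ eigenvalues above $\lambda_0(Q)$, because its eigenvalues sum to its mass. So the mass needed to hide $Q$ from the top $k+1$ eigenfunctions already suffices to prescribe all but the first of them.

3.2. *Routing through light atoms.* The first ingredient is an approximation property of distant kernel functions.

LEMMA 2. *Let $d\ge2$ and $1<\alpha\le2$, and let $U$ be an open ball in $\{x:\bar x>\max_{y\in D}\bar y\}$. Then the functions $K(\cdot,z)$, $z\in U$, span a dense subspace of $C(D)$.*

PROOF. Otherwise there is a nonzero signed measure $\sigma$ on $D$ such that $F=K*\sigma$ vanishes on $U$. The function $F$ is real analytic on the complement of the convex hull of $D$, which is connected. Hence $F$ has compact support. For a unit vector $u$ and $\zeta\in\mathbb C$,

$$\int F(x)e^{\zeta u\cdot x}dx=\int e^{-\|x\|^\alpha+\zeta u\cdot x}dx\ \int e^{\zeta u\cdot y}d\sigma(y).$$

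Choose $u$ so that the last factor is not identically zero. The first factor on the right is entire, and it is a quotient of two entire functions of exponential type. By Lindelöf's theorem [8, Chapter III], it is itself of exponential type. But it grows faster than every exponential on the positive real axis, a contradiction. □

The second ingredient is the main construction. When $\alpha>1$, two short jumps have much larger kernel weight than one long jump. Atoms of negligible mass can therefore carry nearly all of the influence of $H_T$ on $D$. When $d\ge2$, three layers of such atoms can route that influence in any way we choose.

LEMMA 3 (Routing). *Let $d\ge2$ and $1<\alpha\le2$, and let $S\subset\{\bar x\ge0\}$ and $D$ be compact. Let $w_1,\dots,w_r$ be distinct points with $\bar w_c=-b<0$. Let $z_1,\dots,z_n$ have distinct first coordinates, all larger than $\max_D\bar x$. There is a set of positive $n\times r$ matrices, dense among the nonnegative ones, such that each matrix $(a_{ic})$ in the set admits numbers $\kappa_T>0$ and measures $\nu_T$ with the following properties.*

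(i) *The atoms of $\nu_T$ are the $z_i$, the points $T\mathbf e_1+w_c$, and a fixed number of points of the form $T\mathbf e_1/2+o(T)$. Also, $|\nu_T|\le\exp(-c_0T^{\alpha-1})$ for some $c_0>0$ and all large $T$.*

(ii) *Suppose that signed measures $\sigma_T$ on $S$ converge to $\sigma$ in total variation, and that $\lambda_T\to\lambda>0$. Put $g_T=(K*\sigma_T)(\cdot-T\mathbf e_1)$. Then, uniformly on $D$,*

$$\kappa_T^{-1}(I-\lambda_T^{-1}\mathcal K_{\nu_T})^{-1}g_T\ \longrightarrow\ \lambda^{-3}\sum_{i,c}a_{ic}\,(K*\sigma)(w_c)\,K(\cdot,z_i).$$

Appendix B contains the proof. Part (ii) says that the values at the points $w_c$ are reproduced, in any nonnegative combination, as coefficients of kernel functions centered at the $z_i$.

PROOF OF THEOREM 1. Let $\Psi=(\psi_1,\dots,\psi_k)$. By (V), the values of $\Psi$ on $\{\bar x=-b\}$ lie in no closed half-space with the origin on its boundary. Hence finitely many of them, $\Psi(w_1),\dots,\Psi(w_r)$, generate $\mathbb R^k$ as a convex cone.

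Let $J_j=I-\mu_j^{-1}\mathcal K_Q$, which is invertible on $C(D)$ by (A). Choose a ball $U$ as in Lemma 2, at distance more than $\Delta$ from $D$. There are points $z_i\in U$ and numbers $u_{ij}$ such that

$$\Big\|\mu_j^{-3}J_j^{-1}\sum_iu_{ij}K(\cdot,z_i)-f_j\Big\|_D<\delta,\qquad j=1,\dots,k.\tag{3.1}$$

Write $(u_{i1},\dots,u_{ik})=\sum_ca_{ic}\Psi(w_c)$ with $a_{ic}\ge0$. The inequalities (3.1) are strict. We may therefore assume that the $\bar z_i$ are distinct and that $(a_{ic})$ belongs to the dense set of Lemma 3, with $S=\operatorname{supp}H$. Take $\nu_T$ and $\kappa_T$ from that lemma.

Fix $j$, and write $\phi=\phi_j^T$ and $\lambda_T=\lambda_j^T$. By Lemma 1, the signed measures $\sigma_T=\lambda_T^{-1}\phi(T\mathbf e_1+\cdot)H$ converge to $\sigma=\mu_j^{-1}\psi_jH$, and $K*\sigma=\psi_j$. With $\mathcal R=(I-\lambda_T^{-1}\mathcal K_{\nu_T})^{-1}$, the eigenvalue equation becomes

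$$\phi-\lambda_T^{-1}\mathcal R\,\mathcal K_Q\phi=\mathcal Rg_T.\tag{3.2}$$

Restrict (3.2) to $D$. Since $\|\mathcal R-I\|\to0$, the operator on the left converges in norm on $C(D)$ to $J_j$. By Lemma 3, $\kappa_T^{-1}\mathcal Rg_T\to\mu_j^{-3}\sum_iu_{ij}K(\cdot,z_i)$. The result now follows from (3.1). □

3.3. *Sharpness in the kernel and the dimension.* For $\alpha\le1$, subadditivity of $r\mapsto r^\alpha$ gives

$$K(x,y)K(y,z)\le K(x,z).\tag{3.3}$$

An intermediate atom can then never beat a direct jump. This leads to a perturbation bound whose error decays like the kernel itself.

THEOREM 2 (Stability of tails). *Let $0<\alpha\le1$ and $t>0$. There are $C,\eta>0$, depending only on $t$, such that the following holds in every dimension. Let $P,P'$ be probability measures with $|P-P'|\le\eta$. Let $\lambda\ge t$ be a simple eigenvalue of $\mathcal K_P$ at distance at least $t$ from the others. Then $\mathcal K_{P'}$ has exactly one eigenvalue within $t/2$ of $\lambda$. The corresponding eigenfunctions satisfy, for all $x,y\in\mathbb R^d$,*

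$$|\phi(x)\phi(y)|\le C\,K(x,y),\qquad|\phi'(x)\phi'(y)-\phi(x)\phi(y)|\le C\,|P-P'|\,K(x,y).$$

The proof is in Appendix B. The next corollary shows that Theorem 1 is false for every $\alpha\le1$.

COROLLARY 2. *Let $\alpha\le1$. Suppose that $H$ is supported in $\{\bar x=0\}$, that $\mu_1>\lambda_0(Q)$ is simple, and that $\int\psi_1\,dH\ne0$. There is $\eta>0$ such that, for all large $T$ and all probability measures $P'$ with $|P'-P_T|\le\eta$, the eigenfunction of $\mathcal K_{P'}$ corresponding to $\phi_1^T$ has constant sign on $D$.*

PROOF. Let $h(x)=e^{\bar x}$ if $\alpha=1$, and $h=1$ if $\alpha<1$. Then $K(x,T\mathbf e_1+s)/K(0,T\mathbf e_1)\to h(x)$ uniformly for $x\in D$ and $s\in\operatorname{supp}H$. Equation (3.2) with $\nu_T=0$ gives

$$\phi_1^T/K(0,T\mathbf e_1)\to\mu_1^{-1}\Big(\int\psi_1\,dH\Big)J_1^{-1}h\quad\text{in }C(D).$$

The Neumann series shows that $J_1^{-1}h\ge h>0$. Take $y=T\mathbf e_1+s$ with $s\in\operatorname{supp}H$ and $\psi_1(s)\neq0$, so that $\phi_1^T(y)\to\psi_1(s)$. For large $T$, the ratio $\phi_1^T(x)\phi_1^T(y)/K(x,y)$ has constant sign on $D$ and is bounded away from zero. Apply Theorem 2. □

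The condition $d\ge2$ is also necessary. This is a classical consequence of total positivity [7], and we include the short argument.

PROPOSITION 1. *Let $d=1$ and $1\le\alpha\le2$. If $\lambda_1(P)>0$ is simple, then $\phi_1/\phi_0$ is monotone. In particular, $\phi_1$ changes sign only once.*

PROOF. Let $\mathcal Tf=\mathcal K_P(f\phi_0)/(\lambda_0\phi_0)$. This is the mean of $f$ under the law proportional to $K(x,y)\phi_0(y)\,dP(y)$. These laws have monotone likelihood ratio in $x$, so $\mathcal T$ preserves monotonicity. Choose the indicator $f$ of a half-line with $\int f\phi_0\phi_1\,dP\ne0$. The monotone functions $(\lambda_0/\lambda_1)^n(\mathcal T^nf-\int f\phi_0^2\,dP)$ converge pointwise to a nonzero multiple of $\phi_1/\phi_0$. □

## 4. Clustering by signs.

4.1. *The normalized cut.* Corollary 1 needs enough contamination to compete with $\lambda_0(Q)$. For the normalized operator, any positive amount is enough.

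THEOREM 3 (Arbitrary normalized cut eigenfunction). *Let $d\ge2$ and $1<\alpha\le2$. Let $Q$ be a probability measure supported in a compact set $D$. Let $f\in C(D)$ and $\delta,\varepsilon,\Delta>0$. There is a finitely supported $\nu$, with $|\nu|<\varepsilon$ and at distance more than $\Delta$ from $D$, such that the eigenvalue $\gamma_1$ of* (2.1) *for $Q+\nu$ is simple and has an eigenfunction $u$ with*

$$\|u-f\|_D<\delta .$$

For instance, let $Q$ be uniform on a disk, and take any two disjoint compact subsets of the disk. Thresholding $u$ at zero can be made to put them on opposite sides. The same is true when $Q$ is the empirical measure of a fixed data set with any prescribed binary labels. The proof, in Appendix B, uses two remote atoms to drive a current through the construction of Lemma 3.

4.2. *Nodal domains.* A nodal domain of $\phi$ is a connected component of $\{x\in\mathbb R^d:\phi(x)\ne0\}$. Theorem 1 produces any number of them for $\phi_1$, but only where $\phi_1$ is small. One might hope that Courant's bound survives for domains that carry a substantial part of the eigenfunction. It does not.

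THEOREM 4 (Balanced nodal domains). *Let $\alpha=2$, $d\ge2$, $N\ge3$ and $\delta>0$. There is a finitely supported probability measure $P$ such that $\lambda_1(P)$ is simple and $\phi_1$ has distinct nodal domains $\Omega_1,\dots,\Omega_N$ with*

$$P(\Omega_i)>\frac{1-\delta}N,\qquad\int_{\Omega_i}\phi_1^2\,dP>\frac{1-\delta}N,\qquad i=1,\dots,N.$$

The construction is explicit and is given in Appendix B.

## 5. Conclusions and discussion.

The analysis of [14] describes an eigenfunction on its own component and bounds its size elsewhere. For the Gaussian kernel in dimension two or more, separation and eigengap conditions cannot yield more. They do not constrain the signs or ratios of the nonleading eigenfunctions on the other components. This supports the decision in DaSpec to disregard the signs of small entries. For the exponential kernel, Theorem 2 gives the stronger conclusion, with constants that depend on neither the separation nor the dimension.

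Our constructions rule out general guarantees, and are not meant to describe typical data. The atoms are finely tuned, some of their masses are extremely small, and the eigengap in Theorem 4 is small. For a fixed distribution, empirical eigenfunctions of simple eigenvalues converge uniformly as the sample grows (see von Luxburg, Belkin and Bousquet [16]). The same sign patterns therefore appear in i.i.d. samples, but the samples may have to be enormous. Theorem 3 concerns the shape of the eigenfunction on the data. A procedure that searches all thresholds for the best cut may instead split off the contamination. We have not determined how many balanced nodal domains are possible for a given eigengap.

## APPENDIX A

EXAMPLE 1 (A flat component). Let $H$ be supported in $\{\bar x=0\}$. A nonzero combination of $\psi_1,\dots,\psi_k$ is orthogonal to $\psi_0>0$, so it takes both signs on $\operatorname{supp}H$. Thus finitely many points $s_c\in\operatorname{supp}H$ give vectors $\Psi(s_c)$ that generate $\mathbb R^k$ as a convex cone. This property of a finite set of vectors is open. It therefore holds for the vectors $\Psi(s_c-b\mathbf e_1)$ when $b>0$ is small, which proves (V). For the same reason, (V) persists when $H$ is spread slightly into $\{\bar x\ge0\}$, for example into a smooth density on a thin slab.

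EXAMPLE 2 (Two atoms). Let $H$ consist of two atoms of unequal masses in $\{\bar x=0\}$, with $\mu_1>\lambda_0(Q)$. The top eigenfunction takes different values at the two atoms, so $\int\psi_1\,dH\ne0$. For $\alpha\le1$, the second eigenfunction has constant sign on $D$ under all sufficiently small perturbations, by Corollary 2. For $\alpha>1$ and $d\ge2$, perturbations of vanishing mass give it any shape on $D$, by Theorem 1.

## APPENDIX B

PROOF OF LEMMA 3. *Step 1: the matrices.* Consider matrices of the form

$$a_{ic}=\xi_i\beta_c\sum_{p\in\Pi}\theta_p\,e^{p\cdot(z_i+w_c)},\tag{B.1}$$

where $\Pi\subset\mathbb R^d$ is finite and all $\xi_i,\beta_c,\theta_p$ are positive. We show that they are dense among the nonnegative matrices.

Write $w_c=-b\mathbf e_1+w'_c$. For $B>0$, take

$$p_{ic}=B^2\bar z_i\mathbf e_1+Bw_c',\qquad\xi_j=e^{-B^2\bar z_j^2/2},\qquad\beta_l=e^{-B\|w_l'\|^2/2},$$

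and let $E_{ic}(j,l)=\xi_j\beta_le^{p_{ic}\cdot(z_j+w_l)}$. Then

$$\frac{E_{ic}(j,l)}{E_{ic}(i,c)}=\exp\Big\{-\frac{B^2}2(\bar z_j-\bar z_i)^2-\frac B2\|w_l-w_c\|^2+Bw_c'\cdot(z_j-z_i)\Big\}.$$

As $B\to\infty$, this tends to zero unless $(j,l)=(i,c)$. Given a positive matrix $(a^*_{ic})$, the choice $\theta_{p_{ic}}=a^*_{ic}/E_{ic}(i,c)$ makes (B.1) converge to it. From now on, fix a matrix of the form (B.1).

*Step 2: the kernel near the midpoint.* Put $R=T/2$, $\ell=\alpha R^{\alpha-1}$ and $V(x)=\|x\|^\alpha$. The Hessian of $V$ at $\pm\mathbf e_1$ is $\Lambda=\alpha\operatorname{diag}(\alpha-1,1,\dots,1)$. For $p\in\Pi$, define

$$y_p=R\mathbf e_1+R^{2-\alpha}\Lambda^{-1}p .$$

By homogeneity,

$$\nabla V(y_p)=\ell\mathbf e_1+p+o(1),\qquad\nabla V(y_p-T\mathbf e_1)=-\ell\mathbf e_1+p+o(1).$$

Within a bounded distance of these two points, the Hessian of $V$ is $o(1)$ if $\alpha<2$ and equals $2I$ if $\alpha=2$. Let $\chi=1$ in the first case and $\chi(x)=e^{-\|x\|^2}$ in the second. Taylor's formula gives, uniformly for $x$ in compact sets,

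$$\begin{aligned}K(x,y_p)&\sim K(0,y_p)\,\chi(x)\,e^{\ell\bar x+p\cdot x},\\K(T\mathbf e_1+x,y_p)&\sim K(T\mathbf e_1,y_p)\,\chi(x)\,e^{-\ell\bar x+p\cdot x}.\end{aligned}\tag{B.2}$$

Both $K(0,y_p)$ and $K(T\mathbf e_1,y_p)$ equal $\exp(-R^\alpha+O(R))$.

*Step 3: the measure.* Choose $\tau$ and $a$ with $2<\tau<2^\alpha$ and $\max_D\bar x<a<\min_i\bar z_i$. Set

$$\kappa_T=\exp(-\tau R^\alpha+\ell b/2+\ell a).$$

The measure $\nu_T$ has three layers of atoms. To each atom $v$ we assign a mass $q_v$ and a scale $A_v$:

| Layer | Atom $v$ | Mass $q_v$ | Scale $A_v$ |
|---|---|---|---|
| 1 | $T\mathbf e_1+w_c$ | $\beta_ce^{-\ell b/2}/\chi(w_c)$ | $1$ |
| 2 | $y_p$ | $\theta_pe^{-\tau R^\alpha}/[K(0,y_p)K(T\mathbf e_1,y_p)]$ | $K(T\mathbf e_1,y_p)e^{\ell b/2}$ |
| 3 | $z_i$ | $\xi_ie^{-\ell(\bar z_i-a)}/\chi(z_i)$ | $\kappa_Te^{\ell(\bar z_i-a)}$ |

The masses in layer 2 are $\exp(-(\tau-2)R^\alpha+O(R))$, so (i) holds. For $x\in D$, set $A_x=\kappa_T$.

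*Step 4: the limit.* Let $u=(I-\lambda_T^{-1}\mathcal K_{\nu_T})^{-1}g_T$ and $W(v)=u(v)/A_v$. For $v$ an atom or a point of $D$,

$$W(v)=\frac{g_T(v)}{A_v}+\lambda_T^{-1}\sum_{v'}M(v,v')W(v'),\qquad M(v,v')=\frac{K(v,v')q_{v'}A_{v'}}{A_v},\tag{B.3}$$

where the sum is over atoms.

Up to factors $e^{O(R)}$, the scales of the three layers are $1$, $e^{-R^\alpha}$ and $e^{-\tau R^\alpha}$. The products $q_vA_v$ are $1$, $e^{-(\tau-1)R^\alpha}$ and $e^{-\tau R^\alpha}$. The kernel is $e^{-R^\alpha+O(R)}$ between layer 2 and either of the other layers, and $e^{-2^\alpha R^\alpha+O(R)}$ between layers 1 and 3. The set $D$ behaves like layer 3. Hence $M(v,v')\le\exp(-sR^\alpha+O(R))$, with $s$ as follows:

| | $v$ in layer 1 | $v$ in layer 2 | $v$ in layer 3 or $D$ |
|---|---|---|---|
| $v'$ in layer 1 | $0$ | $0$ | $2^\alpha-\tau$ |
| $v'$ in layer 2 | $\tau$ | $\tau-2$ | $0$ |
| $v'$ in layer 3 | $2^\alpha+\tau$ | $\tau$ | $0$ |

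Since $R=o(R^\alpha)$, all entries with $s>0$ tend to zero. The others follow from the definitions and (B.2):

- Within layer 1, $M=O(e^{-\ell b/2})\to0$.
- From layer 1 to layer 2, $M(y_p,T\mathbf e_1+w_c)\to\beta_ce^{p\cdot w_c}$.
- From layer 2 to layer 3, $M(z_i,y_p)\to\theta_p\chi(z_i)e^{p\cdot z_i}$.
- From layer 2 to $D$, $M(x,y_p)=O(e^{\ell(\bar x-a)})\to0$.
- Within layer 3, $M(z_j,z_i)=O(e^{-\ell(\bar z_j-a)})\to0$.
- From layer 3 to $D$, $M(x,z_i)=\xi_iK(x,z_i)/\chi(z_i)$.

Now consider $g_T(v)/A_v$. On layer 1 it tends to $(K*\sigma)(w_c)$. On layer 2 it is $O(e^{-\ell b/2})$, by (B.2) and because $\bar x\ge0$ on $S$. On layer 3 and on $D$ it is at most $\exp(-(2^\alpha-\tau)R^\alpha+O(R))$ in absolute value.

On the atoms, (B.3) is thus a linear system of fixed size whose matrix $M$ has a nilpotent limit. Its solution converges to that of the limiting system, so

$$W(z_i)\to\lambda^{-2}\chi(z_i)\sum_{p,c}\theta_p\beta_c\,e^{p\cdot(z_i+w_c)}(K*\sigma)(w_c).$$

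Substituting this into (B.3) for $v\in D$, and using (B.1), proves (ii). □

PROOF OF THEOREM 2. We use Fredholm's formulas [15, Chapters 3 and 5]. For $z\ne0$, let

$$\mathcal D_P(z)=\sum_{n\ge0}\frac{(-z)^{-n}}{n!}\int\det[K(x_i,x_j)]_{1\le i,j\le n}\,dP^{\otimes n},$$

$$\mathcal N_P(z;x,y)=\sum_{n\ge0}\frac{(-z)^{-n}}{n!}\int\det[K(u_i,v_j)]_{0\le i,j\le n}\,dP^{\otimes n},$$

where $u_0=x$, $v_0=y$ and $u_i=v_i=x_i$ for $i\ge1$. Then $\mathcal D_P(z)=\prod_i(1-\lambda_i/z)$, and

$$\frac{\mathcal N_P(z;x,y)}{\mathcal D_P(z)}=K(x,y)+\sum_{i:\lambda_i>0}\frac{\lambda_i^2\,\phi_i(x)\phi_i(y)}{z-\lambda_i}.\tag{B.4}$$

In the determinant defining $\mathcal N_P$, divide row $i$ by $K(u_i,y)$ and multiply column $j$ by $K(v_j,y)$. This divides the determinant by $K(x,y)$. By (3.3), all entries now lie in $[0,1]$. Hadamard's inequality therefore bounds the original determinant by $(n+1)^{(n+1)/2}K(x,y)$. Also, $|P^{\otimes n}-P'^{\otimes n}|\le n|P-P'|$. Thus, for $|z|\ge t/2$ and a constant $C_t$ depending only on $t$,

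$$|\mathcal N_P|\le C_tK(x,y),\qquad|\mathcal N_P-\mathcal N_{P'}|\le C_t|P-P'|K(x,y),\qquad|\mathcal D_P-\mathcal D_{P'}|\le C_t|P-P'|.$$

On the circle $|z-\lambda|=t/2$ we have $t/2\le|z|\le3/2$. At most $4/t$ eigenvalues exceed $t/4$, and each contributes a factor of modulus at least $t/3$ to $\mathcal D_P$. The remaining factors have product of modulus at least $e^{-4/t}$. So $|\mathcal D_P|$ is bounded below on the circle by a constant depending only on $t$.

For small $\eta$, Rouché's theorem gives exactly one zero of $\mathcal D_{P'}$ inside the circle. By (B.4),

$$\phi(x)\phi(y)=\frac1{2\pi i}\oint\frac{\mathcal N_P(z;x,y)}{z^2\,\mathcal D_P(z)}\,dz,$$

and the same formula holds for $P'$. Both bounds follow. □

PROOF OF THEOREM 3. *Step 1: prescribing a potential.* Fix a ball $U$ as in Lemma 2, at distance more than $\Delta$ from $D$. Since $K$ is bounded below on $D\times U$, there is $C_0$ such that $\|h\|_D\le C_0\int h\,dQ$ for every positive combination $h$ of the functions $K(\cdot,z)$, $z\in U$. By Section 2.2, there is $C_1$ such that

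$$\|v\|_D\le C_1\|\mathcal L_Qv\|_D\quad\text{whenever }\int v\,dQ=0.\tag{B.5}$$

Choose $\eta>0$ with $C_1(1+C_0)\eta<\delta$.

We apply Lemma 3 with $S=\{\pm\mathbf e_2\}$, $w_\pm=-\mathbf e_1\pm\mathbf e_2$, $\lambda_T=1$ and $\sigma_T=\delta_{\pm\mathbf e_2}$. The two limits $h_\pm$ in (ii) are positive combinations of the $K(\cdot,z_i)$, and

$$h_+-h_-=(e^{-1}-e^{-5^{\alpha/2}})\sum_i(a_{i+}-a_{i-})K(\cdot,z_i).$$

By Lemma 2, we can choose $z_i\in U$ and the matrix so that $\|h_+-h_--\mathcal L_Qf\|_D<\eta$. Put $I_\pm=\int h_\pm\,dQ$. Since $\int\mathcal L_Qf\,dQ=0$, we have $|I_+-I_-|<\eta$. Consequently,

$$\|I_+(h_+/I_+-h_-/I_-)-\mathcal L_Qf\|_D\le(1+C_0)\eta.\tag{B.6}$$

Let $s_\pm=T\mathbf e_1\pm\mathbf e_2$. Form $\nu'$ by adding atoms at $s_\pm$ to $\nu_T$. Take their masses so small that $\mathcal R=(I-\mathcal K_{\nu'})^{-1}$ differs from $(I-\mathcal K_{\nu_T})^{-1}$ by $o(\kappa_T)$ in norm. Then $r_\pm=\mathcal RK(\cdot,s_\pm)$ satisfies $r_\pm/\kappa_T\to h_\pm$ on $D$.

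Define $\rho=\mathcal R(K*Q)>0$ and $m=Q+\rho\nu'$. Then $K*m=\rho$, $|m-Q|\to0$, and $\rho\to K*Q$ uniformly. The Neumann series shows that $[\mathcal RK(\cdot,y)](x)$ is symmetric in $x$ and $y$. Hence $\rho(s_\pm)=\int r_\pm\,dQ$.

Let $E=D\cup\operatorname{supp}\nu'$ and $j_\pm=\mathbf 1_{\{s_\pm\}}/m(\{s_\pm\})\in C(E)$. Let $v\in C(E)$ solve

$$\mathcal L_mv=j_+-j_-,\qquad\int v\,dQ=0 .$$

The function $F=\mathcal K_mv$ satisfies $\rho v=F+j_+-j_-$ on $E$. Therefore

$$F=\mathcal K_Qv+\mathcal K_{\nu'}F+\frac{K(\cdot,s_+)}{\rho(s_+)}-\frac{K(\cdot,s_-)}{\rho(s_-)}.$$

Solving for $F$ and restricting to $D$ gives

$$\rho v-\mathcal R\mathcal K_Qv=\frac{r_+}{\rho(s_+)}-\frac{r_-}{\rho(s_-)}\longrightarrow\frac{h_+}{I_+}-\frac{h_-}{I_-}.$$

The operator on the left converges in norm on $C(D)$ to $\mathcal L_Q$. By (B.5), $\|v\|_D$ stays bounded as $T\to\infty$. Put $t_0=I_+^{-1}\int f\,dQ$. By (B.5) and (B.6), for large $T$,

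$$\|I_+(v+t_0)-f\|_D<\delta.\tag{B.7}$$

Fix such a $T$, large enough that $|m-Q|<\varepsilon/4$ and all atoms of $\nu'$ are at distance more than $\Delta$ from $D$. By Lemma 3(i), we may also assume that $s_\pm$ is the unique maximizer on $E$ of $x\cdot n_\pm$, where $n_\pm=(\mathbf e_1\pm\sqrt3\,\mathbf e_2)/2$.

*Step 2: turning the potential into an eigenfunction.* For small $\zeta>0$, choose $a_\pm=L_\pm n_\pm$, with $L_\pm\to\infty$ as $\zeta\to0$, such that $(K*m)(a_\pm)=\zeta$. Then $L_\pm^\alpha\sim\log(1/\zeta)$, and so

$$K(a_+,a_-)=\zeta^{3^{\alpha/2}+o(1)}=o(\zeta).$$

Let $k_\pm=K(\cdot,a_\pm)$. For $x\in E$,

$$k_\pm(x)/k_\pm(s_\pm)=\exp\{-\alpha L_\pm^{\alpha-1}(s_\pm-x)\cdot n_\pm+O(1)\}.$$

Since $s_\pm$ is an isolated point of $E$ and the unique maximizer, $k_\pm/\zeta\to j_\pm$ in $C(E)$.

Put $\epsilon=\varepsilon/4$ and $m^*=m+\epsilon\delta_{a_+}+\epsilon'\delta_{a_-}$. We seek a solution of (2.1) for $m^*$ with

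$$\gamma=\beta\zeta,\qquad u(a_+)=\frac1{\epsilon\zeta},\qquad u(a_-)=-\frac\theta{\epsilon'\zeta},\qquad\int u\,dQ=t_0 .$$

The unknowns are $(u|_E,\theta,\epsilon',\beta)\in C(E)\times\mathbb R^3$. Evaluated on $E$, at $a_+$ and at $a_-$, equation (2.1) becomes

$$\mathcal L_mu-j_++\theta j_-=o(1),\qquad1/\epsilon-\beta=o(1),\qquad\theta(\beta-1/\epsilon')=o(1).$$

The error terms tend to zero in $C^1$ near the point $(v+t_0,1,\epsilon,1/\epsilon)$ as $\zeta\to0$. This point solves the limiting system, including the constraint $\int u\,dQ=t_0$. The derivative of the limiting system there is invertible, by Section 2.2 and because $\int j_-\,dm=1$.

The inverse function theorem gives exact solutions that converge to this point. By (B.7), $\|I_+u-f\|_D<\delta$ for small $\zeta$. Moreover $\gamma\sim\zeta/\epsilon$, and $\nu=m^*-Q$ has the required mass and distance from $D$.

*Step 3: the index.* Consider the subspace of $L^2_{m^*}$ of codimension two defined by

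$$w(a_+)=w(a_-),\qquad\int w\,(K*m^*)\,dm^*=0 .$$

Along any sequence $\zeta\to0$, take functions $w$ in this subspace with $\int w^2(K*m^*)\,dm^*=1$ and $\mathcal E_{m^*}(w)=O(\zeta)$. The kernel is bounded below on $E\times E$. So, along a subsequence, $w$ converges in $L^2_m$ to a constant $c_0$, and $w(a_\pm)\to c_1$. With $V_0=\int(K*m)\,dm$, the constraints give

$$V_0c_0+2\epsilon^2c_1=0,\qquad V_0c_0^2+2\epsilon^2c_1^2=1 .$$

Keeping only the pairs $(s_\pm,a_\pm)$ in the energy, we obtain

$$\liminf\frac{\mathcal E_{m^*}(w)}\zeta\ge2\epsilon(c_1-c_0)^2=\frac1\epsilon\Big(1+\frac{2\epsilon^2}{V_0}\Big)>\frac1\epsilon .$$

By the min–max principle, $\gamma_2>\gamma$ for small $\zeta$. Since $\gamma>0=\gamma_0$ is an eigenvalue, it equals $\gamma_1$ and is simple. □

PROOF OF THEOREM 4. It is enough to treat $d=2$. Embedding the plane in $\mathbb R^d$ multiplies each eigenfunction by a positive function of the other coordinates. By rescaling, we may use the kernel $K(x,y)=e^{-t\|x-y\|^2}$ and let $t\to\infty$. We write down the eigenfunction first and then solve for the masses.

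*The points.* For $0\le j\le N-3$, let

$$z_j=(14j,0),\qquad y_j=z_j+(0,5),\qquad B_j=z_j+[-7,7]\times[-7,6].$$

Let $\Gamma_-$ be the union of the boundaries of the $B_j$, with the open segments $z_j+(-3,3)\times\{6\}$ removed. This set is connected. Let $\Gamma_+=[-7,14(N-3)+7]\times\{8\}$. The roots of the two curves are $r_-=(-7,-7)$ and $r_+=(-7,8)$.

For an integer $M\ge2$, let $X$ consist of the $z_j$, the $y_j$, and the points of $M^{-1}\mathbb Z^2$ on $\Gamma_\pm$. Define costs by $w(z_j)=0$ and $w(y_j)=16$. On $\Gamma_\pm$, let $w(x)$ be $2/M$ times the distance from $x$ to the root along the curve. Fix $M$ so large that $w<1/2$ on both curves. Put $c_x=-e^{-tw(x)}$ on $\Gamma_-$ and $c_x=e^{-tw(x)}$ elsewhere, and set

$$\phi=\sum_{x\in X}c_xK(\cdot,x).$$

The term indexed by $x$ has modulus $e^{-tW_x(u)}$ at $u$, where $W_x(u)=w(x)+\|u-x\|^2$.

*The masses.* For $x\in X$, let $m(x)=\min_{x'\ne x}W_{x'}(x)$, and call the minimizers the leaders of $x$. There are four cases.

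- Let $x\in\Gamma_\pm$ be a point other than the root. Its predecessor on the curve gives the value $w(x)-M^{-2}$, so $m(x)<w(x)<1/2$. Every leader is then on the same curve and has smaller cost.
- Let $x=y_j$. The point $z_j+(0,8)$ gives a value below $9.5$, and every point off $\Gamma_+$ gives at least $10$. So the leaders lie on $\Gamma_+$, and $m(x)<w(x)$.
- Let $x=z_j$. The point $y_j$ gives $41$, and every other point gives at least $45$. So the leader is $y_j$, and $m(x)>0=w(x)$.
- If $x$ is a root, then $m(x)>0=w(x)$.

In the first three cases the leaders have the same sign as $x$. It follows that $p_x=c_x/\phi(x)>0$ for all $x\in X$ when $t$ is large. The measure $p=\sum_xp_x\delta_x$ satisfies $\mathcal K_p\phi=\phi$. At the $N$ points $z_0,\dots,z_{N-3},r_+,r_-$, we have $p_x\to1$ and $|\phi(x)|\to1$. At all other points, $p_x\to0$ and $\phi(x)$ stays bounded.

*The index.* Let $X'=X\setminus\{r_+,r_-\}$. For $x\in X'$ and large $t$,

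$$d_x:=1/p_x-1=\sum_{x'\ne x}K(x,x')c_{x'}/c_x>0 .$$

Consider the matrix on $X'$ with zero diagonal and off-diagonal entries $K(x,x')|c_{x'}|/(d_x|c_x|)$. As $t\to\infty$, it converges to a matrix whose $(x,x')$ entry vanishes unless $x'$ is a leader of $x$. The leader relation has no cycles, so this limit is nilpotent. The spectral radius is therefore below one for large $t$.

The matrix is similar to the symmetric matrix with zero diagonal and off-diagonal entries $K(x,x')/\sqrt{d_xd_{x'}}$. Hence $\operatorname{diag}(1/p_x)-[K(x,x')]$ is positive definite on $X'$. By interlacing, $\mathcal K_p$ has at most two eigenvalues that are at least one. Since $\phi$ changes sign, it is not the top eigenfunction. Thus $\lambda_0(p)>1=\lambda_1(p)>\lambda_2(p)$.

*The nodal domains.* Close the gap in the boundary of $B_j$ by the two segments

$$u=z_j+(\pm3s,\,4+2s),\qquad0\le s\le1 .$$

This gives a closed curve that encloses $z_j$, but no other $z_i$ and not $r_+$.

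At a point of $\Gamma_-$, some negative term has $W_x<1$, while every positive term has $W_x\ge4$. On the added segments, the negative term at $z_j+(\pm3,6)$ has $W_x<13(1-s)^2+1/2$. The terms from the $z_i$ and $y_i$ have $W_x\ge16$ there. The terms from $\Gamma_+$ have

$$W_x\ge(4-2s)^2\ge13(1-s)^2+3 .$$

So $\phi<0$ on each closed curve when $t$ is large. The points $z_0,\dots,z_{N-3},r_+$ therefore lie in distinct positive nodal domains, and $r_-$ lies in a negative one.

Let $P=p/|p|$. As $t\to\infty$, both $P$ and $\phi^2P$ converge to the uniform distribution on these $N$ points. This proves the theorem. □
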